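# Inexact restoration with a bounded number of accurate evaluations: cost thresholds in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Inexact Restoration method of Birgin, Krejić, and Martínez obtains a step of length at most $\varepsilon$ in $O(\varepsilon^{-\nu})$ iterations, and its analysis allows all of them to use highly accurate evaluations. We show that, in fixed dimension $n\ge2$, a bounded number of such evaluations suffices. We assume that the objective is bounded below and smooth of order $\nu>1$, and that the constants involved, including an evaluation error bound, are known. The feasible set is any closed set, and only evaluations are charged.

Suppose that accuracy $\eta$ costs $\eta^{-\gamma}$. If $\gamma>(n-1)(1-1/\nu)$, a deterministic derivative-free method finds an approximate local minimizer for the price of $O(1)$ evaluations at accuracy $\varepsilon^\nu$. If $\gamma>n(1-1/\nu)/2$, a randomized method does so for the expected price of $O(\log\log(1/\varepsilon))$ such evaluations.

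For unconstrained problems with Lipschitz gradient ($\nu=2$) and the same notion of solution, the first threshold is sharp, the second is sharp when $n\ge4$, and the double logarithm is necessary between them. In that setting we also determine the optimal deterministic exponent for every $n\ge 2$ and $\gamma\ge0$.

**Key words:** Inexact Restoration, derivative-free, inexact evaluation, evaluation cost, randomized algorithms, lower bounds.

**2010 Mathematics Subject Classification:** 65K05, 90C30, 90C56, 90C60.

## 1 Introduction

When an objective function comes from a simulation, one accurate value may cost more than thousands of rough ones. A method for such a problem should locate a solution with rough values and use accurate ones mainly to confirm it. An iteration count does not reveal whether a method achieves this.

Birgin, Krejić, and Martínez [3, 4] treat inaccuracy as infeasibility and control it by Inexact Restoration. By Theorems 2.1 and 2.2 of [4], at most $O(\varepsilon_{\rm feas}^{-1})$ iterations have inaccuracy above $\varepsilon_{\rm feas}$, and at most $O(\varepsilon^{-\nu})$ have a step longer than $\varepsilon$. A step of length $\varepsilon$ is tested against a decrease of order $\varepsilon^\nu$, so $\varepsilon^\nu$ is the natural final accuracy. These theorems give no smaller bound on the number of evaluations made at that accuracy. Dynamic accuracy methods [2, 6] may likewise need the final accuracy throughout.

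Costs that depend on accuracy are studied, mainly for convex problems, in [10, 11, 12]. Paing and Jacot [10] show that smooth convex minimization can cost as little as one accurate gradient. For nonconvex problems in fixed dimension, the number of oracle calls has been studied in [5, 8, 13, 14, 15, 16, 17, 18]. Unconstrained problems with Lipschitz gradient need order $\varepsilon^{-1}$ calls by deterministic methods when $n=2$ [8], and order $\varepsilon^{-2}$ calls even by randomized methods when $n\ge7$ [16]. Running these methods at the final accuracy therefore leaves a polynomial factor in the cost.

In this paper the number of evaluations at the final accuracy is reduced from $O(\varepsilon^{-\nu})$ to $O(1)$ (Corollary 2.1), and the cost of all the other evaluations is bounded as well. Let $\Delta$ bound the initial optimality gap and put $D=\Delta/\varepsilon^\nu$. Measure the total cost in units of one evaluation at accuracy $\varepsilon^\nu$, so that the iteration bound of [4] corresponds to $O(D)$. For unconstrained problems with Lipschitz gradient, we obtain the following optimal costs of finding an approximate local minimizer.

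| Price exponent | Deterministic | Randomized |
|---|---|---|
| $\gamma>(n-1)/2$ | $\Theta(1)$ | $\Theta(1)$ |
| $n/4<\gamma<(n-1)/2$ | $D^{\min\{1,(n-1)/2-\gamma\}+o(1)}$ | $\Theta(\log\log D)$ |
| $\gamma<n/4$, $n\ge4$ | $D^{\min\{1,(n-1)/2-\gamma\}+o(1)}$ | at least a positive power of $D$ |

Our deterministic method adapts the trapping technique of Bubeck and Mikulincer [5] and Hollender and Zampetakis [8]; see [14] for trapping under higher smoothness. Our randomized method uses Aldous's sampling argument [1]. Sampling has been combined with descent and the exploration of a coarse grid in [15] and, at several scales, in [17]. What is new, to our knowledge, is the distribution of the work among accuracies, the resulting cost bounds, and the lower bounds for $\gamma>0$.

The results have some restrictions. Our methods alternate restoration and optimization, but they are not instances of the algorithm of [4]. Unlike that algorithm, they need a known two-sided error bound and known smoothness. Their constants grow at least exponentially with $n$. The lower bounds concern approximate local minimizers and are not claimed for first-order stationarity.

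**Notation.** The symbols $\|\cdot\|$ and $|\cdot|$ denote the Euclidean and maximum norms of vectors, and $B(c,r)$ is the open Euclidean ball. Constants in asymptotic notation never depend on $\varepsilon$, $\Delta$, or $\Omega$.

## 2 Main algorithm

Let $n\ge2$, let $\Omega\subset\mathbb R^n$ be closed, and let $x_0\in\Omega$. Given a set $Y$ and functions $h:Y\to\mathbb R_+$ and $f:\mathbb R^n\times Y\to\mathbb R$, the problem of [4] is

$$\text{Minimize (with respect to } x)\ f(x,y)\ \text{ subject to } h(y)=0 \text{ and } x\in\Omega. \tag{1}$$

**Assumption A1** *There exist $F:\mathbb R^n\to\mathbb R$ and $\beta>0$ such that $|f(x,y)-F(x)|\le\beta h(y)$ for all $x$ and $y$. For each $\eta>0$, an index $y(\eta)$ with $h(y(\eta))\le\eta$ is available. Computing $f(x,y(\eta))$, called an evaluation at accuracy $\eta$, costs $\eta^{-\gamma}$, where $\gamma\ge0$.*

**Assumption A2** *There exist $\nu>1$ and $L>0$ such that, for each $\bar x\in\mathbb R^n$, some polynomial $M(\bar x,\cdot)$ of degree less than $\nu$ satisfies $|F(x)-M(\bar x,x)|\le L\|x-\bar x\|^\nu$ for all $x$.*

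**Assumption A3** *$F(x_0)-\inf_\Omega F\le\Delta$.*

The constants are known, but the polynomials are not. As in [4, §4.1], we assume that explicit models can be minimized over the feasible set, here intersected with a cube. This work is not charged. We put $D=\Delta/\varepsilon^\nu$ and suppose that $D\ge16$. The *relative cost* of a run is its total cost divided by $\varepsilon^{-\nu\gamma}$. The two thresholds are

$$\gamma_d=(n-1)\Big(1-\frac1\nu\Big),\qquad \gamma_r=\frac n2\Big(1-\frac1\nu\Big).$$

Fix $\alpha>0$. We say that $\hat x\in\Omega$ is *$\varepsilon$-critical* if

$$F(x)\ge F(\hat x)-\alpha\varepsilon^\nu\quad\text{for all } x\in\Omega \text{ with } \|x-\hat x\|\le\varepsilon. \tag{2}$$

Condition (2) yields the short step sought in [4]. Indeed, if $\sigma>L+\alpha$, the regularized model $M(\hat x,x)+\sigma\|x-\hat x\|^\nu$ is larger at the feasible points with $\|x-\hat x\|=\varepsilon$ than at $\hat x$. It therefore has a local minimizer over $\Omega$ within distance $\varepsilon$ of $\hat x$. If $\nu=2$ and $\Omega=\mathbb R^n$, (2) also gives $\|\nabla F(\hat x)\|\le(\alpha+L)\varepsilon$. Since (2) concerns the exact function, no separate feasibility tolerance is needed.

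We first reduce (2) to a problem on a lattice. Put $\omega=\alpha/3$.

**Lemma 2.1** *Suppose that Assumptions A1 and A2 hold. There are constants $q$ and $c>0$ such that, for every closed axis-parallel cube $Q$ of side $\rho$ that meets $\Omega$, $q$ evaluations at accuracy $c\rho^\nu$ determine $x_Q\in Q\cap\Omega$ and $v_Q\in\mathbb R$ with*

$$F(x_Q)\le v_Q\le\min_{Q\cap\Omega}F+\omega\rho^\nu .$$

*Proof:* Fix a unisolvent set in the unit cube for the polynomials of degree less than $\nu$, and let $\Lambda$ be its Lebesgue constant. Split $Q$ into $m^n$ equal cubes. On each one, interpolate the computed values at the scaled copy of that set. Each interpolant differs from $F$ on its cube by at most

$$E=(1+\Lambda)L(\sqrt n\rho/m)^\nu+\Lambda\beta c\rho^\nu.$$

Choose $m$ and $c$ so that $2E\le\omega\rho^\nu$. Minimize each interpolant over the feasible part of its cube. Let $x_Q$ attain the least of these minima, and let $v_Q$ be that minimum plus $E$. □

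For $a\in\mathbb Z^n$, define

$$Q_a=\varepsilon(a+[0,1]^n),\qquad X=\{a: Q_a\cap\Omega\neq\emptyset\},\qquad V(a)=v_{Q_a}/(\omega\varepsilon^\nu)\quad(a\in X).$$

Choose $z_0$ with $x_0\in Q_{z_0}$. Then $V(z_0)-\inf_X V\le D_1:=D/\omega+1$. Two lattice points, or two sets of them, are *adjacent* if their distance in the maximum norm is at most one. It suffices to find $\hat z\in X$ such that

$$V(a)\ge V(\hat z)-2\quad\text{for all } a\in X\text{ adjacent to }\hat z. \tag{3}$$

To see this, let $\hat x=x_{Q_{\hat z}}$. Every $x$ in (2) lies in some $Q_a$ with $a$ adjacent to $\hat z$, so $F(x)\ge\omega\varepsilon^\nu(V(a)-1)\ge F(\hat x)-3\omega\varepsilon^\nu$. Moving repeatedly to a neighbor that violates (3) has relative cost $O(D)$, which is the counterpart of the bound of [4].

For a power of two $t$, a *$t$-block* is a set $P=ta+\{0,\dots,t-1\}^n$ with $a\in\mathbb Z^n$. To *probe* a block that meets $X$ is to compute $z_P\in P\cap X$ and $v_P$ such that

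$$V(z_P)\le v_P\le\min_{P\cap X}V+2t^\nu. \tag{4}$$

If $t=1$, we take $v_P=V(z_P)$. Otherwise we apply Lemma 2.1 to $Q=\bigcup_{a\in P}Q_a$, choose $z_P\in P$ with $x_Q\in Q_{z_P}$, and set $v_P=v_Q/(\omega\varepsilon^\nu)+1$. With fixed rules for ties, a probe is deterministic. Its relative cost is $O(t^{-\nu\gamma})$.

The algorithms handle pairs $(z,v)$ with $z\in X$ and $V(z)\le v$. Given a reference point $z$ and a penalty parameter $\lambda\in(0,2]$, we use the merit function of Ekeland's principle [7],

$$\Phi(z',v')=v'+\lambda|z'-z|.$$

We abbreviate $\Phi(a)=\Phi(a,V(a))$ and $\Phi(P)=\Phi(z_P,v_P)$. By (4), for every $a\in P\cap X$,

$$\Phi(P)<\Phi(a)+4t^\nu,\qquad\text{and}\quad \Phi(P)=\Phi(a)\ \text{ if } t=1. \tag{5}$$

The triangle inequality gives

$$\Phi(a)\ge\Phi(z',v')-e\quad\Longrightarrow\quad V(a)+\lambda|a-z'|\ge v'-e, \tag{6}$$

and the same implication with strict inequalities. Let $N_j(z)$ be the union of the $3^n$ blocks of side $2^j$ that are equal or adjacent to the one containing $z$.

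**Algorithm 2.1.** Let $J\ge0$ be the least integer with $2^{J+1}\ge D_1$. Define

$$b=\gamma+\frac{n-1}{\nu},\qquad \xi=2^{(\gamma_d-\gamma)/(1+b)},\qquad \Sigma=\sum_{j=0}^J\xi^j,\qquad \mu_j=\frac{\xi^j}{\Sigma}.$$

Set $(z,v)\leftarrow(z_0,V(z_0))$, $U\leftarrow N_{J+1}(z_0)$, $\lambda\leftarrow1$, and $j\leftarrow J$.

**Step 1.** *Restoration phase.* Let $t_j\ge1$ be the largest power of two with $4t_j^\nu\le\mu_j2^j$. If there is none, let $t_j=1$.

**Step 2.** *Optimization phase.* Probe every $t_j$-block in $U$ that meets $X$ and contains a point with some coordinate congruent to $0$ or $-1$ modulo $2^j$. Among the resulting pairs and $(z,v)$, let $(z',v')$ have the least merit. If $j=0$, stop with output $z'$.

**Step 3.** *Updating the penalty parameter.* Set $(z,v)\leftarrow(z',v')$, $U\leftarrow U\cap N_j(z')$, $\lambda\leftarrow\lambda+\mu_j$, and $j\leftarrow j-1$. Go to Step 1.

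**Theorem 2.1** *Suppose that Assumptions A1–A3 hold. Then the output of Algorithm 2.1 satisfies (3), and hence yields an $\varepsilon$-critical point. The relative cost is*

$$O(1)\ \text{ if }\gamma>\gamma_d,\qquad O\big((\log D)^{1+b}\big)\ \text{ if }\gamma=\gamma_d,\qquad O(D^{\gamma_d-\gamma})\ \text{ if }\gamma<\gamma_d .$$

*Proof:* We always have $\lambda\le2$ and $t_j\le2^j$. At the start of iteration $j$, the set $U$ is a box that contains $z$, is a union of $2^{j+1}$-blocks, and has sides at most $6\cdot2^j$. We claim that, at that moment,

$$V(a)+\lambda|a-z|\ge v\quad\text{for all }a\in X\setminus U\text{ adjacent to }U. \tag{7}$$

This holds initially, because $|a-z_0|>2^{J+1}\ge D_1$.

Assume (7), and let $a\in X$ be outside $U\cap N_j(z')$ and adjacent to it. If $a\notin U$, then $\Phi(a)\ge v\ge\Phi(z',v')$, and (6) applies with $e=0$.

If $a\in U$, then $a$ is outside $N_j(z')$ and adjacent to it. Thus the block of $a$ was probed and $|a-z'|>2^j$. By (5) and the choice of $t_j$, we have $\Phi(a)\ge\Phi(z',v')-\mu_j2^j$. By (6), $V(a)+(\lambda+\mu_j)|a-z'|\ge v'$. This proves the claim.

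When $j=0$, we have $t_0=1$ and all of $U\cap X$ is probed. Together with (7), this gives $\Phi(a)\ge\Phi(z',v')$ for every $a\in X$ adjacent to $z'$. Now (6) implies (3).

Iteration $j$ makes at most $12n(6\cdot2^j/t_j)^{n-1}$ probes, and $t_j\ge\frac12(\mu_j2^j/4)^{1/\nu}$. Since $n-1-b=\gamma_d-\gamma$, its relative cost is

$$O\big(2^{j(n-1)}t_j^{-\nu b}\big)=O\big(2^{j(\gamma_d-\gamma)}\mu_j^{-b}\big)=O(\xi^j\Sigma^b).$$

The total is $O(\Sigma^{1+b})$. The three bounds follow from $2^J=O(D)$. □

The next statement does not depend on how evaluations are priced.

**Corollary 2.1** *Suppose that Assumptions A1–A3 hold. Fix $\gamma'>\gamma_d$ and run Algorithm 2.1 with $\gamma'$ in place of $\gamma$. For every $\eta\ge\varepsilon^\nu$, it makes $O((\eta/\varepsilon^\nu)^{\gamma'})$ evaluations at accuracy $\eta$ or finer. In particular, the number at accuracy $\varepsilon^\nu$ or finer is bounded independently of $\varepsilon$ and $\Delta$.*

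*Proof:* With price exponent $\gamma'$, each such evaluation contributes at least $(\varepsilon^\nu/\eta)^{\gamma'}$ to a relative cost that is $O(1)$. □

## 3 A randomized optimization phase

Algorithm 2.1 increases the accuracy from one iteration to the next. The algorithm of this section also relaxes it. A small decrease obtained at high accuracy identifies a small set of promising blocks, which are then explored at lower accuracy.

Given $\theta>0$, let $t_0=1$, and let $t_{j+1}$ be the least power of two greater than $t_j^{1+\theta}$. Define

$$e_j=4t_j^\nu,\qquad \lambda_j=2^{-j},\qquad R_j=2e_{j+1}/\lambda_j .$$

Let $J\ge0$ be the least integer with $e_{J+1}>D_1$. Then $J=O(\log\log D)$ and $t_J^\nu\le D_1$.

**Algorithm 3.1.** Set the global variable $U\leftarrow\mathbb Z^n$ and call $\mathrm{Descend}(J,z_0,V(z_0))$. The procedure $\mathrm{Descend}(j,z,v)$ uses the merit function with reference point $z$ and parameter $\lambda_j$. It considers only the $t_j$-blocks that lie in $U$ and meet $X$.

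**Step 1.** *Finest level.* If $j>0$, go to Step 2. Otherwise, probe all $a\in U\cap X$ with $|a-z|\le R_0+1$, and let $z'$ have the least merit. If $|z'-z|\ge R_0$, **return** $(z',V(z'))$. If not, stop the whole algorithm with output $z'$.

**Step 2.** *Sampling.* Let $\mathcal P$ be the set of blocks containing a point $a$ with $|a-z|\le R_j$, and let $N$ be its cardinality. Probe $\lceil\sqrt N\rceil$ independent uniform members of $\mathcal P$. Among the resulting pairs and $(z,v)$, let $(z_1,v_1)$ have the least merit, denoted $\tau$. Call a block $P$, in $\mathcal P$ or not, *low* if $\Phi(P)<\tau$.

**Step 3.** *Restoration phase.* Compute $(z_2,v_2)=\mathrm{Descend}(j-1,z_1,v_1)$.

**Step 4.** *Optimization phase.* Probe the block of $z_2$. Continue by probing, once each, the blocks adjacent to a low block found in this step. As soon as a low block $P\notin\mathcal P$ is found, **return** $(z_P,v_P)$.

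**Step 5.** *Reducing the domain.* Let $U'$ be the union of the low blocks found in Step 4. Among their pairs and $(z_2,v_2)$, let $(z',v')$ have the least merit. Set $U\leftarrow U'$, discard all pending calls, and start the new outermost call $\mathrm{Descend}(j-1,z',v')$.

**Lemma 3.1** *Suppose that Assumptions A1–A3 hold. For every outcome of the sampling, Algorithm 3.1 stops with an output that satisfies (3), after at most $J+1$ calls at each level.*

*Proof:* A pair $(z',v')$ returned by $\mathrm{Descend}(j,z,v)$ satisfies $z'\in U$, $\Phi(z',v')\le v$, and $|z'-z|\ge R_j$. Hence it satisfies the sufficient descent condition

$$v'+\lambda_{j+1}|z'-z|\le v-e_{j+1}. \tag{8}$$

Applied to the call in Step 3, condition (8) and the triangle inequality give

$$\Phi(z_2,v_2)\le\tau-e_j. \tag{9}$$

By (5), the block of $z_2$ is low.

Suppose that Step 5 is reached, and let $U$ denote the domain before it is reduced. By (5) and (6),

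$$V(a)+\lambda_j|a-z'|>v'-e_j\quad\text{for all }a\in U'\cap X. \tag{10}$$

If $a\in(U\setminus U')\cap X$ is adjacent to $U'$, its block was probed and is not low. By (5) and (9), $\Phi(a)>\tau-e_j\ge\Phi(z',v')$. Hence, for such $a$,

$$V(a)+\lambda_j|a-z'|\ge v'. \tag{11}$$

An outermost call never returns. For the first one, (8) would contradict $e_{J+1}>D_1$. For the others, (8) at level $j-1$ would contradict (10). The levels of the outermost calls decrease strictly, and each of them generates at most one call per level before it is discarded. This proves termination and the bound on the number of calls.

Let $\hat z$ be the output, and let $a\in X$ be adjacent to it. If $a$ belongs to the final domain, it was probed in the last Step 1, so $V(a)\ge V(\hat z)-1$.

Otherwise, $a$ was removed in some Step 5, say at level $j$. Since $\hat z\in U'$, (11) holds. The arguments of all later calls, and the pair $(\hat z,V(\hat z))$, are reached from $(z',v')$ by moves that satisfy

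$$v_{\rm new}+\lambda_i|z_{\rm new}-z_{\rm old}|\le v_{\rm old}\quad\text{for some } i<j.$$

Since $\lambda_i\ge\lambda_j$, we obtain $V(\hat z)+\lambda_j|\hat z-z'|\le v'$. With (11), this gives $V(a)\ge V(\hat z)-\lambda_j$. □

**Theorem 3.1** *Suppose that Assumptions A1–A3 hold. Then Algorithm 3.1 always yields an $\varepsilon$-critical point. If $\gamma>\gamma_r$ and $\theta=(\gamma-\gamma_r)/n$, its expected relative cost is $O(\log\log D)$. If $\gamma\le\gamma_r$, its expected relative cost is $O(D^{\gamma_r-\gamma+n\theta})$ for every fixed $\theta>0$.*

*Proof:* A call at level zero makes $O(1)$ probes. Consider a call at level $j\ge1$, conditionally on the past, and order $\mathcal P$ by merit. The $i$th block can be low only if none of the first $i$ blocks is sampled. The expected number of low blocks in $\mathcal P$ is therefore at most

$$\sum_{i=1}^N(1-i/N)^{\lceil\sqrt N\rceil}\le\sqrt N.$$

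Apart from its first probe, Step 4 makes at most $3^n$ probes per low block of $\mathcal P$. Hence the call itself makes $O(\sqrt N)$ probes in expectation.

Moreover, $N\le(2R_j/t_j+2)^n$ and $t_{j+1}\le2t_j^{1+\theta}$. By Lemma 3.1, the expected relative cost is

$$O\Big((J+1)\sum_{j=0}^J2^{jn/2}\,t_j^{\nu(\gamma_r-\gamma+n\theta/2)}\Big).$$

In the first case, the exponent of $t_j$ is negative. Since $t_j$ grows doubly exponentially, the sum is bounded. In the second case, use $t_J^\nu\le D_1$ and the fact that $2^J$ is bounded by a power of $\log D$. □

For example, take $\nu=\gamma=2$ and a fixed $\Delta$. Descent at the final accuracy costs $O(\varepsilon^{-6})$. Algorithm 2.1 costs $O(\varepsilon^{-4})$ for $n\le4$, and Algorithm 3.1 has expected cost $O(\varepsilon^{-4}\log\log(1/\varepsilon))$ for $n\le7$.

## 4 Lower bounds (case $\Omega=\mathbb R^n$ and $\nu=2$)

Fix $0<\alpha\le1/8$. Consider the instances with $\Omega=\mathbb R^n$, $x_0=0$, $Y=\mathbb R_+$, $h(y)=y$, $y(\eta)=\eta$, and $\beta=1$, for which $\nabla F$ is 1-Lipschitz and Assumption A3 holds. Here $\gamma_d=(n-1)/2$ and $\gamma_r=n/4$.

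Let $\mathcal C_{\rm det}$ be the infimum of the worst-case relative cost over deterministic methods that find an $\varepsilon$-critical point from values of $f$. Define $\mathcal C_{\rm ran}$ in the same way, using the expected cost of randomized methods that succeed with probability at least $3/4$ on every instance. Asymptotic statements refer to $D\to\infty$.

### 4.1 A family of smooth functions

A *landscape* is a nonempty compact set $S\subset\mathbb R^n\times\mathbb R$. We say that a pair $(z,t)\in S$ lies *over* $z$ and has *height* $t$. Define

$$g_S(u)=\min_{(z,t)\in S}\{t+\|u-z\|^2\},\qquad F_S(x)=\max_{u}\{g_S(u)-2\|u-x\|^2\}.$$

This is a Lasry–Lions regularization [9]. The maximized function is strongly concave, and we denote its maximizer by $u_S(x)$.

As in [5, 13], the hard functions contain a hidden descending path. We start from $\{(0,0)\}$ and keep track of a lowest pair $(q,t)$, called the *tip*. Two operations are allowed.

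- *Moving the tip to $q'$* adds the pairs $(z,t-\|z-q\|)$ for $z\in[q,q']$.
- *Laying a floor* of reach $H$ on a closed set $E\ni q$ adds every $(z,t+s)$ such that $s\le H$ and some curve in $E$ of length at most $s$ joins $z$ to $q$. If $E$ is a ball centered at $q$, the reach is taken to be its radius.

A landscape built by finitely many such operations is *drained*. If $(z,t)$ belongs to a drained landscape, there is a unit-speed curve $c$ from $z$ to the tip such that some pair over $c(s)$ has height at most $t-s$, for every $s$.

**Lemma 4.1** *Let $S$ be a landscape.*

1. *$\nabla F_S$ is 4-Lipschitz, $F_S$ is bounded below by the least height in $S$, and $F_S(z)\le t$ for all $(z,t)\in S$.*
2. *If $S'\supset S$ is a landscape and $u=u_S(x)$, then both $F_S(x)-F_{S'}(x)$ and $\|u_{S'}(x)-u\|^2$ belong to $[0,\,g_S(u)-g_{S'}(u)]$.*
3. *If $S$ is drained with tip over $q$, and $0<r\le\min\{1,\|x-q\|\}$, then some $x'$ with $\|x'-x\|\le r$ satisfies $F_S(x')\le F_S(x)-\frac34r^2$.*

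*Proof:* The function $\psi=\|\cdot\|^2-g_S$ is convex, and

$$F_S(x)=2\|x\|^2-\min_u\{\psi(u)+\|u-2x\|^2\}.$$

Thus $u_S(x)=\mathrm{prox}_{\psi/2}(2x)$ and $\nabla F_S(x)=2(2u_S(x)-2x)$. The map $2\,\mathrm{prox}_{\psi/2}-I$ is nonexpansive, so $\nabla F_S$ is 4-Lipschitz. The rest of part 1 follows from $F_S\ge g_S$ and

$$\max_u\{\|u-z\|^2-2\|u-x\|^2\}=2\|x-z\|^2. \tag{12}$$

For part 2, put $\varphi_S=g_S-2\|\cdot-x\|^2$ and $u'=u_{S'}(x)$. Since $\varphi_S+\|\cdot\|^2$ is concave,

$$\varphi_{S'}(u)\le\varphi_{S'}(u')\le\varphi_S(u')\le\varphi_S(u)-\|u'-u\|^2 .$$

Both assertions follow.

For part 3, let $u=u_S(x)$ and $v=u-x$. Call $z$ *active* if a pair over $z$ attains $g_S(u)$. The optimality condition for $u$ says that $\bar z=x-v$ lies in the convex hull of the active points. For active $\zeta$ and every $u'$,

$$g_S(u')\le g_S(u)-\|u-\zeta\|^2+\|u'-\zeta\|^2.$$

The right side is affine in $\zeta$, so the inequality extends to that convex hull.

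Choose a pair $(z,t)$ attaining $g_S(u)$ with $v^Tz\le v^T\bar z$. Then $d=z-x$ satisfies $v^Td\le-\|v\|^2$. For $s\in[0,1]$, take $\zeta=(1-s)\bar z+sz$. By (12),

$$\begin{aligned}F_S(x+sd)&\le g_S(u)-\|(2-s)v-sd\|^2+2(1-s)^2\|v\|^2\\&=F_S(x)+s^2\|v\|^2+2s(2-s)v^Td-s^2\|d\|^2\\&\le F_S(x)-s^2\|d\|^2.\end{aligned}$$

This settles the case $\|d\|\ge r$. At $s=1$ the first right side equals $t$, so $t\le F_S(x)-\|d\|^2$. If $\|d\|<r$, follow the curve from $z$ toward the tip for length $r-\|d\|$. By part 1, the total decrease is at least $\|d\|^2+r-\|d\|\ge\frac34r^2$. □

Let $S$ be drained, with all heights at least $-D$. Then $F(x)=\frac{\varepsilon^2}{4}F_S(x/\varepsilon)$ is an admissible objective, and it has a unique local minimizer. Since $\alpha<3/16$, it suffices to prove lower bounds for the following rescaled task:

> A query $(x,\delta)$ costs $\delta^{-\gamma}$ and returns $F_S(x)$ with error at most $\delta$. The method must output a point at distance less than one from the tip.

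We may assume that no query is repeated. We also need two geometric estimates.

**Lemma 4.2** *There is a constant $C\ge2^n$, depending only on $n$, such that, if $z$ is uniform in $B(p,\ell)$ and $\|q-p\|\le2\ell$, then, for all $c$ and $r>0$,*

$$\mathbb P\big(\mathrm{dist}(c,[q,z])\le r\big)\le\frac C2\Big(\frac r{\|q-c\|}\Big)^{n-1},\qquad \mathbb E\|z-c\|^{1-n}\le\frac C2\min\{\ell^{1-n},\|p-c\|^{1-n}\}.$$

*Proof:* The first bound is trivial if $r\ge\|q-c\|/2$. Otherwise, $z$ must lie within distance $3\ell$ of $q$, in a cone with apex $q$ and half-angle $\arcsin(r/\|q-c\|)$.

The expectation is largest for $c=p$, where it equals $n\ell^{1-n}$. This suffices when $\|p-c\|\le2\ell$. In the remaining case, $\|z-c\|\ge\|p-c\|/2$. □

### 4.2 Deterministic methods

Assume that $\gamma<\gamma_d$. An adversary enlarges a drained landscape while the method runs. It answers a query $(x,\delta)$ with $F_S(x)$, where $S$ is the current landscape, and records the *center* $u=u_S(x)$. A pair $(z,t)$ *respects* this query if

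$$t+\|u-z\|^2\ge g_S(u)-\delta.$$

Pairs already in $S$ respect the query. If all later pairs do so too, the answer remains valid by Lemma 4.1(2).

Put $A=2C^4$ and $\kappa_j=A^{-j-1}$. For a large constant $K$, define

$$k=\big\lfloor\min\{K/16,\,K^{\gamma_d-\gamma}/A\}\big\rfloor\ge1,\qquad H_j=H_0K^j,\qquad \ell_j=H_0K^{j-1},\qquad w_j=\sqrt{2H_j}.$$

Since $kK^{\gamma-\gamma_d}\le1/A$, we can fix $H_0\ge2K$ so large that

$$2k^jK^{j\gamma}(2w_j/\ell_{j-1})^{n-1}\le\kappa_j\quad\text{for all }j\ge0. \tag{13}$$

The *charge* of a query is $\min\{1,(2H_0/\delta)^\gamma\}$, which is at most a constant times its cost.

For a finite family $\mathcal B$ of open balls, let $2\mathcal B$ be the family with doubled radii, and define

$$W_{\mathcal B}(x)=\sum_{B(c,r)\in\mathcal B}\big(r/\|x-c\|\big)^{n-1}.$$

Call a subset of a ball *large* if it has at least half the volume of the ball. By Lemma 4.2, every large subset of $B(p,\ell)$ contains a point $z$ with

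$$W_{\mathcal B_1\cup\mathcal B_2}(z)\le C\Big(W_{\mathcal B_1}(p)+\sum_{B(c,r)\in\mathcal B_2}(r/\ell)^{n-1}\Big). \tag{14}$$

**Lemma 4.3** *Let the tip be $(p,t)$. Let $\mathcal B$ be a finite family of balls of radii at least $w_j$, with $W_{\mathcal B}(p)\le\kappa_j$. The adversary has a strategy, called an episode of level $j$, that answers queries of total charge in $[k^j,2k^j)$ and then moves the tip to any desired point of some large subset of $B(p,\ell_j)$. For each choice of this last point:*

1. *every added pair has height at least $t-H_j$ and lies over a point joined to $p$ by a curve of length at most $H_j$ that avoids $\mathcal B$;*
2. *every added pair respects every query of the episode.*

*Proof:* The adversary begins by laying a floor of reach $H_j$ on the complement of the balls of $\mathcal B$. These pairs have both properties. Every later pair $(z,t')$ will be *sheltered*, meaning that $t'\ge t-H_j$ and that a curve of length at most $H_j/2$ avoiding $2\mathcal B$ joins $z$ to $p$.

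For a sheltered pair, the closed ball of radius $w_j\le H_j/2$ about $z$ avoids $\mathcal B$. Over each of its points the floor therefore has a pair of height $t+H_j\le t'+w_j^2$. Consider a query of the episode, with center $u$. The floor pair over $z$ gives

$$g_S(u)\le t'+2H_j+\|u-z\|^2.$$

If $\|u-z\|\ge w_j$, the floor pair over the point of that ball nearest to $u$ gives

$$g_S(u)\le t'+w_j^2+(\|u-z\|-w_j)^2\le t'+\|u-z\|^2.$$

Thus

$$\text{a sheltered pair respects the query unless }\delta<2H_j\text{ and }z\in B(u,w_j). \tag{15}$$

Queries with $\delta<2H_j$ have charge at least $K^{-j\gamma}$, so an episode contains at most $2k^jK^{j\gamma}$ of them. Inequality (13) therefore bounds the contribution of their balls to (14).

We will also use the following consequence of Lemma 4.2 and $C^4\kappa_j\le1/2$. If a point $q$ and a family $\mathcal B'$ satisfy

$$\|q-p\|\le2\ell_j\quad\text{and}\quad W_{\mathcal B'}(q)\le2C^3\kappa_j, \tag{16}$$

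then the points $z$ for which $[q,z]$ avoids $\mathcal B'$ form a large subset of $B(p,\ell_j)$. Condition (16) holds initially, with $q=p$ and $\mathcal B'=2\mathcal B$. We now argue by induction on $j$.

*Level zero.* Answer queries until their charge reaches one or a query with $\delta<2H_0$ arrives. In the first case, finish with any segment from $p$ to $B(p,\ell_0)$ that avoids $2\mathcal B$.

In the second case, the pending query $(x,\delta)$ has charge one. Let $u=u_S(x)$ and $\mathcal B'=2\mathcal B\cup\{B(u,2w_0)\}$. By (13) and (14), the tip can move, avoiding $2\mathcal B$, to a point $q\in B(p,\ell_0)$ with $W_{\mathcal B'}(q)\le C^2\kappa_0$. Answer the query after this move.

The new pairs lie at most $2H_0$ below floor pairs over the same points. By Lemma 4.1(2), the actual center of the query is therefore within $w_0$ of $u$. Finish with any segment from $q$ to $B(p,\ell_0)$ that avoids $\mathcal B'$. In both cases the tip travels at most $3\ell_0\le H_0/2$, and (15) gives property 2.

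*Level $j\ge1$.* Let $\mathcal B'$ consist of $2\mathcal B$ and the balls $B(u,w_j)$ of the queries with $\delta<2H_j$ answered so far in this episode. Repeat the following round $k$ times, maintaining (16) at the tip.

(a) Move along a segment that avoids $\mathcal B'$ to a point $p'\in B(p,\ell_j)$ with

$$W_{\mathcal B'}(p')\le C(2^{n-1}+1)\kappa_j\le C^2\kappa_j\le\kappa_{j-1}.$$

Such a point exists by (13), (14), and (16).

(b) Run an episode of level $j-1$ from $p'$ with the family $\mathcal B'$. Before choosing its last point, add the balls of the new queries to $\mathcal B'$.

(c) By (13) and (14), choose that last point $q\in B(p',\ell_{j-1})$ so that $W_{\mathcal B'}(q)\le C(C^2+1)\kappa_j$. This restores (16).

After the $k$ rounds, finish with any segment to $B(p,\ell_j)$ that avoids $\mathcal B'$. The total charge lies in $[k^j,2k^j)$.

Each connecting segment has length at most $3\ell_j=3H_{j-1}$. Each inner episode contributes at most $H_{j-1}$ to path lengths and to the loss of height. Since $(4k+3)H_{j-1}\le H_j/2$, all pairs added after the floor are sheltered, which proves property 1.

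A query is respected by the pairs of its own inner episode, by induction. It is respected by all subsequent pairs by (15), because these avoid its ball whenever $\delta<2H_j$. This proves property 2. □

**Theorem 4.1** *For the instances of this section, with $n\ge2$ and $0\le\gamma<(n-1)/2$,*

$$\mathcal C_{\rm det}=D^{\min\{1,(n-1)/2-\gamma\}+o(1)}.$$

*Proof:* The upper bound follows from Theorem 2.1 and the descent method described after (3).

Let $J$ be the largest integer with $H_J\le D$. Run an episode of level $J$ from $(0,0)$ with $\mathcal B=\emptyset$. If the method stops early, complete the episode with dummy queries and choose the final tip at distance at least one from its output. This is possible because $\ell_J\ge2$.

Define the inexact function by the recorded answers at the method's queries, and by the final $F_S$ elsewhere. By Lemma 4.3, this is an admissible instance. A correct method must therefore spend charge at least $k^J$, which is of order $D^{\log k/\log K}$. As $K\to\infty$, this exponent tends to $\min\{1,\gamma_d-\gamma\}$. □

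### 4.3 Randomized methods

The landscape must now be drawn before the method runs. A *chain* is a sequence of random drained landscapes $S_1\subset\dots\subset S_{k+1}$ with heights at least $-D$, where $S_1$ is deterministic. We write $\mathbb P_i$ for probability conditional on the choices that define $S_i$, and we require the following structure.

- The tip of $S_i$ is $(p_i,t_i)$. The landscape $S_i$ contains the floor laid at this tip on a closed $m$-dimensional ball $R_i$ centered at $p_i$.
- To obtain $S_{i+1}$, the tip moves to a point $q_i\in R_i$ and then to $p_{i+1}$, and the floor on $R_{i+1}$ is laid. Under $\mathbb P_i$, the direction of $q_i-p_i$ is uniform among the directions of $R_i$.
- There are numbers $H_1\ge\dots\ge H_k\ge1$ and, for each $i\le k$, a floor of $S_i$ on a ball $E_i$. Every pair added after $S_i$ lies over $E_i$, at most $H_i$ below the greatest height of that floor.

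Let $Z_i$ be the union of the balls $R_l$ and the segments $[q_l,p_{l+1}]$ with $l>i$.

**Lemma 4.4** *Suppose that $\gamma\le(m-1)/2$ and that a chain satisfies, for all $i\le k$ and $c\in\mathbb R^n$,*

$$\mathbb P_i\big(\mathrm{dist}(c,[q_i,p_{i+1}])\le2\sqrt{H_i}\big)\le H_i^{-\gamma}, \tag{17}$$

$$\mathbb P_i\big(\mathrm{dist}(c,Z_i)\le2\sqrt{H_i}\big)\le\sigma_iH_i^{-\gamma},\qquad\text{where }\sum_{i=1}^k\sigma_i\le\frac1{32}. \tag{18}$$

*Then $\mathcal C_{\rm ran}\ge c_0k$, where $c_0>0$ depends only on $n$ and $\gamma$.*

*Proof:* We first define the inexact function. Let $i(\delta)$ be the first index with $H_i\le\delta$, or $k+1$ if there is none. Obtain $S_i^\delta$ from $S_{\min\{i,i(\delta)\}}$ by omitting, in each move from $p_l$ to $q_l$, the pairs with $0<\|z-p_l\|<\delta/2$. Put $A_i(x,\delta)=F_{S_i^\delta}(x)$.

Every pair of $S_{k+1}\setminus S_{k+1}^\delta$ lies at most $\delta$ below a retained floor pair over the same point. By Lemma 4.1(2), $A_{k+1}$ is an admissible inexact version of $F_{S_{k+1}}$.

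We claim that, for a constant $C_1\ge1$ and each fixed query,

$$\mathbb P_i(A_{k+1}\ne A_{i+1})\le\sigma_i\min\{1,\delta^{-\gamma}\},\qquad \mathbb P_i(A_{i+1}\ne A_i)\le C_1\delta^{-\gamma}. \tag{19}$$

If $\delta\ge H_i$, the three values coincide. So let $\delta<H_i$, let $u=u_{S_i^\delta}(x)$, and let $\Pi$ be the projection onto $E_i$. For $z\in E_i$ and any $u'$,

$$\|u'-z\|^2\ge\|u'-\Pi u'\|^2+\|\Pi u'-z\|^2.$$

Comparison with the floor over $\Pi u'$ shows that a later pair over $z$ can lower $g$ at $u'$ only if $\|\Pi u'-z\|<\sqrt{H_i}$.

By Lemma 4.1(2), the point $u'=u_{S_{i+1}^\delta}(x)$ is within $\sqrt{H_i}$ of $u$. By the same lemma, $A_{k+1}\neq A_{i+1}$ requires a later pair to lower $g$ at $u'$. It thus implies $\mathrm{dist}(\Pi u,Z_i)\le2\sqrt{H_i}$, and (18) gives the first bound in (19).

Similarly, $A_{i+1}\ne A_i$ requires a new pair to lower $g$ at $u$. For the move from $q_i$ to $p_{i+1}$ and the floor on $R_{i+1}$, this has probability at most $2H_i^{-\gamma}\le2\delta^{-\gamma}$.

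The remaining new pairs are $(z,t_i-\rho)$ with $z\in[p_i,q_i]$ and $\rho=\|z-p_i\|\ge\delta/2$. Let $\zeta$ be the projection of $u$ onto $R_i$. Comparing with the floor on $R_i$, such a pair lowers $g$ at $u$ only if

$$\|\zeta-z\|^2<\|\zeta-p_i\|+\rho\le\|\zeta-z\|+2\rho .$$

If $\delta\ge32$, this implies $\|\zeta-z\|\le2\sqrt\rho\le\rho/2$. The angle between $q_i-p_i$ and the fixed nonzero vector $\zeta-p_i$ is then $O(\delta^{-1/2})$. This has probability $O(\delta^{-(m-1)/2})=O(\delta^{-\gamma})$. If $\delta<32$, the second bound holds for any $C_1\ge32^\gamma$. Thus (19) is proved.

Put $b_0=1/(32C_1)$, and consider a deterministic method that is halted before its cost exceeds $b_0k/2$. We simulate it in phases $i=1,\dots,k$. In phase $i$, queries are answered by $A_{i+1}$. The phase ends after the first query at which $A_{i+1}\ne A_i$ or the cost of the phase exceeds $b_0$. Call the phase *short* if it ends with cost at most $b_0$.

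The choices that define $S_i$ determine all earlier phases. They also determine the sequence of queries obtained by answering with $A_i$ until the cost of the phase exceeds $b_0$. The actual queries of phase $i$ are an initial part of that sequence.

By (19), phase $i$ is therefore short with probability at most $1/32$. Also, one of its answers differs from $A_{k+1}$ with probability at most $(b_0+1)\sigma_i\le2\sigma_i$.

By Markov's inequality and a union bound, with probability at least $7/8$ the simulation agrees with the true run and fewer than $k/2$ phases are short. The budget allows fewer than $k/2$ phases of cost above $b_0$, so phase $k$ is not completed.

On this event, the output coincides with that of the simulation in which phase $k$ uses $A_k$ and never ends. The latter output is determined by the choices that define $S_k$. By (18), it is within distance one of $p_{k+1}$ with probability at most $1/32$. The method therefore succeeds with probability less than $1/4$.

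Finally, suppose that a randomized method succeeds with probability at least $3/4$ and has expected cost at most $b_0k/8$ on every instance. Halted at cost $b_0k/2$, it still succeeds with probability at least $1/2$. Averaging over the chain and fixing the method's random choices gives a contradiction. □

**Theorem 4.2** *For the instances of this section, with $n\ge2$, the following hold.*

1. *If $\gamma>(n-1)/2$, then $\mathcal C_{\rm det}$ and $\mathcal C_{\rm ran}$ are $\Theta(1)$.*
2. *If $\gamma<(n-1)/2$, then $\mathcal C_{\rm ran}\ge c\log\log D$ for some $c>0$ and all large $D$. If also $\gamma>n/4$, then $\mathcal C_{\rm ran}=\Theta(\log\log D)$.*
3. *If $n\ge4$ and $\gamma<n/4$, then $\mathcal C_{\rm ran}\ge cD^{(n-4\gamma)/(8n)}$ for some $c>0$ and all large $D$.*

*Proof:* The upper bounds are Theorems 2.1 and 3.1.

*Part 1.* Lay a floor on the ball of radius two, and move the tip to one of two antipodal boundary points. In both instances, queries with $\delta\ge4$ may be answered from the floor alone. The acceptable outputs are disjoint. A method that succeeds with probability $3/4$ on both must therefore make a query with $\delta<4$ with probability at least $1/2$.

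*Part 2.* Take $m=n$, $p_1=0$, $r_1=D$, and $r_{i+1}=\sqrt{r_i}$. Let $k$ be the last index with $r_k\ge r_*$, where $r_*\ge4$ is a large constant. Then $k=\log_2\log_2D-O(1)$.

Let $R_i=E_i$ have radius $r_i$, and let $q_i=p_{i+1}$ be uniform on the sphere of radius $r_i/2$ about $p_i$. Since $r_{i+1}\le r_i/2$, the balls are nested, and the tip descends by at most $r_i$ after $S_i$. Thus we may take $H_i=2r_i$, and $Z_i=R_{i+1}$.

The event in (18) implies $\|c-p_{i+1}\|\le4\sqrt{r_i}$, which has probability $O(r_i^{-(n-1)/2})$. Hence we may take $\sigma_i=O(r_i^{\gamma-(n-1)/2})$. The sum of these numbers is at most $1/32$ when $r_*$ is large. Condition (17) follows from (18), so Lemma 4.4 applies.

*Part 3.* Take $m=n-1$, so that $\gamma<n/4\le(m-1)/2$. Define

$$k=\big\lfloor D^{(n-4\gamma)/(8n)}\big\rfloor,\qquad \ell=\frac D{4k},\qquad a=D^{\frac12+\frac{n}{4(n-1)}},\qquad H_i=D.$$

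Since $k\le D^{1/8}$ and $a\le D^{5/6}$, we have $a\le\ell/2$ for large $D$.

Let every $E_i$ be the closed ball of radius $\ell$ about the origin, whose floor is laid first. Let $p_1=0$, and let $p_2,\dots,p_{k+1}$ be uniform in $B(0,\ell/2)$. Let $R_i$ be the disc of radius $a$ about $p_i$ orthogonal to the last coordinate axis, and let $q_i$ be uniform in $R_i$. The points $p_i$ and the offsets $q_i-p_i$ are all independent. Each stage lowers the tip by at most $2\ell$, and $\ell+2k\ell\le D$, so this is a chain.

By Lemma 4.2, given $q_i$, the probability in (17) is $O(\min\{1,(\sqrt D/\|c-q_i\|)^{n-1}\})$. Its average over the $(n-1)$-dimensional disc is

$$O\big((\sqrt D/a)^{n-1}\log D\big)=O(D^{-n/4}\log D),$$

which proves (17) for large $D$.

For $l>i$, the disc $R_l$ is within $2\sqrt D$ of $c$ with probability

$$O(a^{n-1}\sqrt D/\ell^n)=O(k^nD^{-n/4}).$$

Given the offset $q_l-p_l$, the point $q_l$ is uniform in a ball of radius $\ell/2$. By the two bounds of Lemma 4.2, the segment $[q_l,p_{l+1}]$ is within $2\sqrt D$ of $c$ with probability $O((\sqrt D/\ell)^{n-1})$, which is also $O(k^nD^{-n/4})$. Summing over $l$ and $i$, we may take

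$$\sum_i\sigma_i=O(k^{n+2}D^{\gamma-n/4}).$$

This tends to zero because $n+2<2n$, and Lemma 4.4 applies. □

## 5 Conclusions

In fixed dimension, with known smoothness and error bounds, an approximate local minimizer can be found with a bounded number of evaluations at the final accuracy, in place of the $O(\varepsilon^{-\nu})$ allowed by [4]. When $\gamma>\gamma_d$, all the other evaluations together cost only a constant multiple of those. When $\gamma>\gamma_r$, randomization achieves the same up to a factor $\log\log D$.

For unconstrained problems with Lipschitz gradient, the threshold $\gamma_d$ and the deterministic exponent are optimal, the double logarithm is necessary between the thresholds, and $\gamma_r$ is optimal when $n\ge4$. We have not determined the exact randomized exponent for $\gamma<n/4$, or whether $n/4$ is the right threshold when $n=3$. Lower bounds for $\nu\ne2$ and for first-order stationarity are also left open.
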